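# On the Breakdown Point of Affine Equivariant Estimators under Adversarial Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study location estimation from $N$ points in $\mathbb R^m$ when an adversary perturbs all entries of the data, by $\delta$ in root mean square, and also plants outliers. Let $r$ be the largest number of principal components whose total variance is below $m\delta^2$. Under mild tail conditions, we show that the best breakdown point of an affine equivariant estimator is of order $1/(r+1)$, and equals $(1+o(1))/r$ as $r\to\infty$. For standardized data and fixed $\delta<1$, this is $1/(m\delta^2)$. The $1/m$ barrier that high-breakdown estimators were designed to remove therefore returns, for every affine equivariant estimator. Above the threshold, all of them have infinite error. Below it, an explicit estimator has error of optimal order for standardized data. For Gaussian data we also find the sharp threshold under every $\ell_p$ budget with $p\ge2$. If no entry may move by more than $\delta$, it is $\pi/(2m\delta^2)$.

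## 1. Introduction

Classical multivariate robust statistics asks for estimators that resist outliers and commute with affine changes of coordinates. Maronna (1976) showed that the standard equivariant $M$-estimators in $\mathbb R^m$ tolerate at most a fraction $1/(m+1)$ of outliers. Stahel (1981), Donoho (1982) and Rousseeuw (1985) then constructed equivariant estimators that tolerate a fraction close to $1/2$ in every dimension. These guarantees assume that the other observations are left alone.

Bayraktar and Lai (2019) considered an adversary who sees the data and perturbs every entry, within an $\ell_p$ budget $\delta$ per entry. They measured the damage by the adversarial influence function (AIF), which is the slope of the worst error at $\delta=0$. For equivariant $M$-estimators of the location and scale of scalar observations, they found the optimal tradeoff between AIF and gross-error sensitivity. García Trillos, Jaffe and Sen (2025) developed a Cramér–Rao theory for a related infinitesimal sensitivity. For vector observations and a budget that does not vanish, three questions remain: 1) How should the attacker combine perturbations with outliers? 2) How many outliers can an equivariant estimator still tolerate? 3) Which estimator attains this limit?

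Without affine equivariance the combined attack is well understood. Nietert, Goldfeld and Shafiee (2024) and Pittas and Pensia (2024) give estimators that tolerate a constant fraction of outliers at any perturbation level, with the two sources of error simply adding up. With affine equivariance, known obstructions arise at data concentrated on the vertices of a simplex. Davies and Gather (2005, 2007) give an example in the plane. Chen and Cherapanamjeri (2023) prove a $1/(m+1)$ limit for a worst-case distribution of this type, together with a matching estimator. These results concern degenerate distributions, and place no limit at, say, a Gaussian sample. A $1/m$ limit is also known when individual cells can be changed by unbounded amounts (see Hubert, Raymaekers and Rousseeuw, 2026).

In this paper we answer the three questions for regular data and small perturbations. Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of the sample covariance matrix. For the $\ell_2$ budget, the answer depends on one number,
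$$
r=\max\{0\le j\le m:\ \lambda_1+\dots+\lambda_j<m\delta^2\},\tag{1.1}
$$
which counts the principal components that the attacker can afford to erase.

Firstly, we characterize the attack. The attacker erases $r$ components and writes a tiny simplex in their place. After that, $\lceil N/(r+1)\rceil$ outliers carry any affine equivariant estimator to infinity. We also show that for every data set and every $p\ge1$, configurations of this kind are the only obstruction, up to a factor of two in the number of outliers.

Secondly, and this is the main result, we show that the attack is asymptotically optimal, including its constant. We construct an equivariant estimator that tolerates $(1-\tau)N/r$ outliers with error $O(\tau^{-2}(\sqrt{\lambda_m}+\sqrt m\,\delta))$. Even without outliers, every translation equivariant estimator has error at least $\sqrt m\,\delta$. So when $m\delta^2\ge\lambda_m$, affine equivariance costs a constant factor below the threshold and an infinite factor above it. Tukey's median attains the order of the threshold without knowing $\delta$. The minimum covariance determinant (MCD) estimator fails with one outlier as soon as $r\ge1$.

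The difficulty is that an attacker may use many nearly parallel hyperplanes, at many different scales, in place of a simplex. We handle this with two arguments. Determinantal sampling extracts about $N/k$ sparse directions from any successful attack with $k$ outliers. A random restriction argument then shows that their span is nearly orthogonal to the clean data, however ill-conditioned they are.

Section 2 sets up the model and the estimator. Section 3 characterizes breakdown for arbitrary data. Section 4 derives the optimal tradeoff. Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Model

### 2.1. Problem Formulation

The data matrix is $X=[x_1,\dots,x_N]\in\mathbb R^{m\times N}$, with mean $\bar x$. We put $X_c=X-\bar x\mathbf 1^T$ and assume that $S=X_cX_c^T/N$ is invertible.

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^m$. All other norms are normalized: for a vector or matrix $A$, $\|A\|_p$ is the $p$-th root of the *average* of the $p$-th powers of its absolute entries, and $\|A\|_\infty$ is the largest absolute entry. On $\mathbb R^N$ we use $\langle w,w'\rangle=N^{-1}\sum_iw_iw'_i$ and $\|w\|=\|w\|_2$. The vector $w_I$ is $w$ with its entries outside $I$ set to zero. A vector is $k$-sparse if it has at most $k$ nonzero entries. $P_W$ is the orthogonal projection onto $W$. For an affine function $f$ on $\mathbb R^m$, we put $f(X)=(f(x_1),\dots,f(x_N))$.

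A $(\delta,k)$-*attack* has two steps. The attacker first forms $Y=X+\Delta$ with
$$
\|\Delta\|_p\le\delta ,
$$
which is the constraint of Bayraktar and Lai (2019). It then changes $k$ columns arbitrarily. The result $\tilde Y$ agrees with $Y$ on a set $I_0$ of $N-k$ indices. The worst error of an estimator $T$ is
$$
B(T,\delta,k)=\sup_{(\delta,k)\text{-attacks}}|T(\tilde Y)-\bar x| .
$$

The estimator is *affine equivariant* if $T(AX+b\mathbf 1^T)=AT(X)+b$ for all $X$, all $b$ and all invertible $A$. We assume nothing else about it. The quantity we want to determine is
$$
\varepsilon^*(\delta)=\max_{T\text{ affine equivariant}}\ \min\{k/N:\ B(T,\delta,k)=\infty\}.
$$

Two benchmarks are useful. The coordinatewise median, which is not affine equivariant, has finite error for all $\delta$ and all $k<N/2$. Shifting all entries by $\pm\delta$ shows that $B(T,\delta,0)\ge\sqrt m\,\delta$ for every translation equivariant $T$.

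### 2.2. Outlyingness and the Estimator

For $0\le k<N$ and a data set $Y$, define
$$
\Omega_k(\theta;Y)=\max_{|I|=N-k}\ \sup_{f\text{ affine}}\frac{|f(\theta)|}{\|f(Y)_I\|},
\qquad \omega(Y)=\min_\theta\Omega_k(\theta;Y),
$$
with $0/0=0$. By the Cauchy–Schwarz inequality,
$$
\Omega_k(\theta;Y)^2=\frac N{N-k}\Big(1+\max_{|I|=N-k}d_I(\theta)^2\Big).
$$
Here $d_I$ is the Mahalanobis distance from the subsample $I$, computed from its own mean and covariance, and is infinite outside its affine hull.

If $\omega(Y)<\infty$, strict convexity and coercivity give a unique minimizer, which we call $T_k(Y)$. Otherwise we let $T_k(Y)$ be the sample mean. Thus $T_k$ is affine equivariant, and $T_0$ is the mean. It is a variant of the projection estimators of Tyler (1994) and of the median of Chen and Cherapanamjeri (2023).

Taking $I=I_0$ and $f(y)=v^T(y-\bar x)$ with $|v|=1$ gives, for every attack,
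$$
|T_k(\tilde Y)-\bar x|\le\omega(\tilde Y)\big(\sqrt{\lambda_m}+\sqrt m\,\|\Delta\|_2\big).\tag{2.1}
$$
It is therefore enough to bound $\omega(\tilde Y)$.

## 3. Characterizing Breakdown

### 3.1. General Case

Call $Y$ *$k$-singular* if there are affine functions $f_1,\dots,f_n$ with $\sum_jf_j\equiv1$ such that each $f_j(Y)$ is $k$-sparse. Let $D_k$ be the infimum of $\|Y-X\|_p$ over all $k$-singular $Y$.

**Theorem 3.1.** *Let $1\le p\le\infty$.*

*(a) If $\delta>D_k$, then $B(T,\delta,k)=\infty$ for every affine equivariant $T$.*

*(b) If $\delta<D_{2k}$, then $B(T_k,\delta,k)<\infty$.*

*Proof.* (a) Take a $k$-singular $Y$ within the budget. Since $\sum_jf_j(T(Y))=1$, some $f=f_j$ has $f(T(Y))\ne0$. Let $v$ be its linear part. If $1+v^Ta\neq0$, the affine map $y\mapsto y+f(y)a$ is invertible. It changes at most $k$ columns of $Y$, and it moves the estimate to $T(Y)+f(T(Y))a$. The attacker can thus reach every target outside one hyperplane.

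Part (b) is proved in Appendix B. ∎

For data in general position and $2k<N-m$, we have $D_{2k}>0$. So at $\delta=0$ the theorem recovers the classical breakdown point near $1/2$.

The tool behind (b), and behind the sharp results below, is the following lemma. For a given attack, put
$$
u=\mathbf 1_{I_0},\qquad V=\{f(Y)_{I_0}:\ f\text{ affine}\}\subset\mathbb R^N .
$$

**Lemma 3.1.** *Suppose that $\omega(\tilde Y)>L>0$, and let $\nu>0$. There is a random subspace $W$, always spanned by $k$-sparse vectors supported in $I_0$, such that with $d=\mathbb E\dim W$,*
$$
\operatorname{Var}(\dim W)\le d,\qquad
\mathbb E\operatorname{tr}\big(P_W(I-P_V)\big)\le\nu,\qquad
\mathbb E\operatorname{dist}(u,W)^2\le\frac{(1+\sqrt{d/\nu})^2}{L^2}.
$$

The proof is in Appendix A.

### 3.2. The Erasure Attack

**Proposition 3.1.** *Suppose that $\|Y-X\|_p<\delta$, and that all but $k_0$ columns of $Y$ lie in an affine subspace of codimension $n$. Then every affine equivariant $T$ has $B(T,\delta,k)=\infty$ for $k\ge k_0+\lceil N/(n+1)\rceil$.*

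*Proof.* Write the subspace as $\{y: v_j^T(y-y_0)=0,\ j\le n\}$ with orthonormal $v_j$. Divide the columns lying in it into groups $0,\dots,n$, each of size at most $\lceil N/(n+1)\rceil$. For $j\ge1$, add $tv_j$ to the columns of group $j$, with $t>0$ small enough to stay strictly within the budget.

Put $f_j(y)=v_j^T(y-y_0)/t$ and $f_0=1-\sum_{j\ge1}f_j$. Each $f_j$ vanishes at all columns except those of group $j$ and the $k_0$ exceptional ones. Now apply Theorem 3.1(a). ∎

## 4. Optimal Tradeoff between Perturbations and Outliers

Until Section 4.2.2 we take $p=2$ and $\delta>0$, and define $r$ by (1.1). Write $\Lambda_j=\lambda_1+\dots+\lambda_j$. The next lemma turns a lower bound on $\Delta$ into a bound on a dimension.

**Lemma 4.1.** *Let $\|\Delta\|_2\le\delta$ and $0<c\le1$. If $\|\Delta^Tv\|^2\ge c\,v^TSv$ for all $v$ in a subspace $U\subset\mathbb R^m$, then $\dim U\le(r+1)/c$.*

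*Proof.* Let $n=\dim U$. We may assume $n>r$. Sum over an orthonormal basis of $U$ and use Ky Fan's minimum principle to get $m\delta^2\ge c\Lambda_n$. Since the eigenvalues increase, $\Lambda_n\ge\frac n{r+1}\Lambda_{r+1}\ge\frac n{r+1}m\delta^2$. ∎

### 4.1. Given Sample Case

Let
$$
\kappa=\min_{v\ne0}\frac{\|X_c^Tv\|_1}{\|X_c^Tv\|_2}\in(0,1].
$$
This constant is affine invariant. For Gaussian samples it tends to $\sqrt{2/\pi}$ as $N/m\to\infty$. Recall that the Tukey depth of $\theta$ is the smallest number of data points in a closed halfspace containing $\theta$. A Tukey median is a point of maximal depth.

**Theorem 4.1.** *(a) If $k\ge N/(r+1)$, then every affine equivariant $T$ has $B(T,\delta,k)=\infty$.*

*(b) If $k\le\kappa^4N/(900(r+1))$, then the Tukey medians remain bounded over all $(\delta,k)$-attacks, and*
$$
B(T_k,\delta,k)\le\frac8\kappa\big(\sqrt{\lambda_m}+\sqrt m\,\delta\big).
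$$
*In particular,*
$$
\frac{\kappa^4}{900(r+1)}<\varepsilon^*(\delta)\le\frac1{r+1}+\frac1N .
$$

*Proof.* For (a), remove from $X_c$ its components along the first $r$ eigenvectors of $S$. This perturbation has $\|\Delta\|_2^2=\Lambda_r/m<\delta^2$. Apply Proposition 3.1 with $n=r$ and $k_0=0$. Part (b) is proved in Appendix C. ∎

### 4.2. Large Sample Case

We now consider a sequence of data sets with $N\to\infty$, along which $m$, $S$ and $\delta$ may vary. Let
$$
G=\{X_c^Tv: v\in\mathbb R^m\},\qquad
\beta(t)=\max\big\{\|g_A\|^2:\ g\in G,\ \|g\|=1,\ |A|\le tN\big\}.
$$
Thus $\beta(t)$ is the largest share of the variance, in any direction, that a fraction $t$ of the points can carry. We assume uniform integrability:
$$
\lim_{t\downarrow0}\ \limsup_{N\to\infty}\beta(t)=0.\tag{U}
$$

Condition (U) is affine invariant. It holds if the sample kurtosis is bounded over all directions. It also holds in probability for Gaussian samples with any covariance when $N/m\to\infty$ (Appendix E). Since the leverages sum to $m$, we have $\beta(1/N)\ge m/N$. Hence (U) implies $m/N\to0$.

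The next proposition says that, whatever its form, a successful attack with $k$ outliers must erase almost $N/k$ directions.

**Proposition 4.1.** *Assume (U) and fix $0<\eta<1/10$. There is $\varepsilon_0>0$ such that the following holds for all large $N$ and all $1\le k\le\varepsilon_0N$. For any attack with $\omega(\tilde Y)>2/\eta^2$, there are a subspace $U\subset\mathbb R^m$ and an orthogonal projection $\Pi$ on $\mathbb R^N$ with*
$$
\dim U\ge(1-5\eta)N/k,\tag{4.1}
$$
$$
(I-\Pi)\Delta^Tv=-(I-\Pi)X_c^Tv\quad\text{for all }v\in U,\tag{4.2}
$$
$$
\|\Pi g\|^2\le4\eta\|g\|^2\quad\text{for all }g\in G.\tag{4.3}
$$

The proof is in Appendix D.

#### 4.2.1. The $\ell_2$ budget

**Theorem 4.2.** *Assume (U) and $r\to\infty$. Fix $0<\tau<1$. For all large $N$ and all $k\le(1-\tau)N/r$,*
$$
B(T_k,\delta,k)\le\frac{200}{\tau^2}\big(\sqrt{\lambda_m}+\sqrt m\,\delta\big).
$$
*Consequently,*
$$
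\varepsilon^*(\delta)=\frac{1+o(1)}r .
$$

*Proof.* For $k=0$ we have $\omega=1$, so let $k\ge1$. Put $\eta=\tau/10$, and note that $k/N\le1/r\to0$.

Suppose that some attack has $\omega(\tilde Y)>2/\eta^2$. By (4.2) and (4.3), every $v\in U$ satisfies
$$
\|\Delta^Tv\|^2\ge\|(I-\Pi)X_c^Tv\|^2\ge(1-4\eta)\,v^TSv .
$$
Lemma 4.1 and (4.1) give $(1-5\eta)(1-4\eta)N/k\le r+1$. Hence $k\ge(1-9\tau/10)N/(r+1)$. For large $r$ this contradicts $k\le(1-\tau)N/r$.

So $\omega(\tilde Y)\le200/\tau^2$ for every attack, and (2.1) gives the error bound. The last assertion follows from Theorem 4.1(a) and $r/N\le m/N\to0$. ∎

#### 4.2.2. The $\ell_p$ budget

Erasing a principal component may change some entries by a large amount. One might therefore hope that a bound on each entry protects the estimator. For standardized Gaussian data it improves the threshold only by the factor $\pi/2$.

Let $p'=p/(p-1)$, with $p'=1$ when $p=\infty$. Let $\gamma_s=(\mathbb E|\xi|^s)^{1/s}$ for a standard normal $\xi$.

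**Theorem 4.3.** *Fix $2\le p\le\infty$ and $0<\tau<1$. Let the $x_i$ be i.i.d. $\mathcal N(\mu,I_m)$. Suppose that $N/m\to\infty$, $\delta\to0$ and $m\delta^2\to\infty$. Put $r_p=\gamma_{p'}^2m\delta^2$. With probability tending to one:*

*(a) every affine equivariant $T$ has $B(T,\delta,k)=\infty$ for all $k\ge(1+\tau)N/r_p$;*

*(b) $B(T_k,\delta,k)\le C(\tau)\sqrt m\,\delta$ for all $k\le(1-\tau)N/r_p$.*

*Hence $r_p\,\varepsilon^*(\delta)\to1$ in probability. For $p=\infty$ this reads $\varepsilon^*(\delta)\sim\pi/(2m\delta^2)$.*

The proof is in Appendix E.

## 5. Examples

All examples use $p=2$.

**Example 5.1 (Standardized data).** If $S=I$ and $\delta\le1$, then $r=\lceil m\delta^2\rceil-1$. Take $m=10^4$ and $\delta=0.1$. Then $\lceil N/100\rceil$ outliers break every affine equivariant estimator, for every such data set and every sample size.

**Example 5.2 (Decaying spectrum).** Let the eigenvalues of $S$ be $1,2^{-2},\dots,m^{-2}$. The smallest $m-s$ of them sum to less than $1/s$, so $r\ge m-\lceil1/(m\delta^2)\rceil$. Under (U), Theorem 4.2 gives $\varepsilon^*(\delta)\sim1/m$ as soon as $m\to\infty$ and $m\delta\to\infty$. No affine equivariant estimator then improves asymptotically on Maronna's bound.

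**Example 5.3 (MCD).** Let $m\ge2$ and $m+1\le h<N$. The MCD estimate is the mean of the $h$ points whose covariance has the smallest determinant. Suppose that $r\ge1$, that is, $m\delta^2>\lambda_1$.

Let $H$ be the hyperplane through $\bar x$ orthogonal to the first eigenvector. Project $h-1$ points onto $H$, and replace one other point by a generic remote point of $H$. Use the remaining budget to make the projected points generic in $H$ and the other points generic in $\mathbb R^m$. The $h$ points in $H$ then form the only subset with determinant zero, and their mean is unbounded.

So a single outlier breaks the MCD. For bounded $r$ and $\kappa$ bounded below, Tukey's median still tolerates a constant fraction of outliers, by Theorem 4.1.

## 6. Conclusion

We have determined how many outliers an affine equivariant location estimator can tolerate when the other observations are also perturbed. The optimal fraction is asymptotically the reciprocal of the number of principal components that the attacker can erase. Neither the AIF nor the classical breakdown point detects this limit, because $r=0$ whenever $m\delta^2\le\lambda_1$.

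Three questions are not settled here. We do not know whether Tukey's median attains the sharp constant. For $1\le p<2$ we have the characterization in Theorem 3.1, but we have not evaluated the threshold. Finally, we give no efficient algorithm for $T_k$.

## Appendix A: Proof of Lemma 3.1

**Duality.** On affine functions define the seminorm
$$
q(f)=\inf\Big\{\sum_j\|f_j(\tilde Y)_{I_j}\|:\ \sum_jf_j=f,\ |I_j|=N-k\Big\},
$$
where the sums are finite. Suppose that $q(1)\ge1/L$. The Hahn–Banach theorem then gives a linear functional that maps $1$ to $1$ and is bounded by $Lq$. Any linear functional mapping $1$ to $1$ is evaluation at a point $\theta$. This point would have $\Omega_k(\theta;\tilde Y)\le L$, contrary to the hypothesis. So there is a decomposition $1=\sum_jf_j$ with $\sum_j\|f_j(\tilde Y)_{I_j}\|<1/L$.

Choose positive numbers $\alpha_j\ge\|f_j(\tilde Y)_{I_j}\|$ with $\sum_j\alpha_j=1/L$. Put $s_j=\alpha_j^{-1}f_j(Y)_{I_0\setminus I_j}$. Each $s_j$ is $k$-sparse, and
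$$
\operatorname{dist}(s_j,V)\le1,\qquad\Big\|u-\sum_j\alpha_js_j\Big\|\le1/L.\tag{A.1}
$$

**Reweighting.** Write $w\otimes w$ for the operator $z\mapsto\langle w,z\rangle w$. Choose a probability vector $\pi$ that maximizes $\log\det H$, where
$$
H=I+\nu\sum_j\pi_j\,s_j\otimes s_j .
$$
Put $d=\operatorname{tr}(I-H^{-1})$. As in Kiefer and Wolfowitz (1960), differentiating from $\pi$ toward the $j$-th vertex of the simplex gives $\nu\langle s_j,H^{-1}s_j\rangle\le d$ for every $j$. The triangle inequality, (A.1) and $H^{-1}\preceq I$ now yield
$$
\langle u,H^{-1}u\rangle^{1/2}\le(1+\sqrt{d/\nu})/L.\tag{A.2}
$$

**Sampling.** This step uses standard identities for determinantal point processes; see Dereziński, Khanna and Mahoney (2020). We include their derivation.

For an index set $J$, let $\Gamma_J$ be the Gram determinant of the vectors $\sqrt{\nu\pi_j}\,s_j$, $j\in J$, with $\Gamma_\emptyset=1$. Let $W_J$ be their span. Expansion in principal minors gives
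$$
\sum_Jz^{|J|}\Gamma_J=\det\big(I+z(H-I)\big).\tag{A.3}
$$
Draw $J$ with probability $\Gamma_J/\det H$, and put $W=W_J$. Then $\dim W=|J|$ almost surely. By (A.3), $|J|$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $I-H^{-1}$. Its mean is therefore $d$, and its variance is at most $d$.

Apply (A.3) at $z=1$ with one additional vector $w$. This gives
$$
\det H+\sum_J\Gamma_J\operatorname{dist}(w,W_J)^2=\det(H+w\otimes w)=\det H\,\big(1+\langle w,H^{-1}w\rangle\big).
$$
Hence $\mathbb E(I-P_W)=H^{-1}$, and (A.2) is the third assertion. Finally, $I-H^{-1}\preceq H-I$, so
$$
\mathbb E\operatorname{tr}\big(P_W(I-P_V)\big)\le\nu\sum_j\pi_j\operatorname{dist}(s_j,V)^2\le\nu .\qquad∎
$$

## Appendix B: Proof of Theorem 3.1(b)

Suppose that $B(T_k,\delta,k)=\infty$. By (2.1), for each $t=1,2,\dots$ there is an attack with $\omega(\tilde Y^t)>t$. Passing to a subsequence, we may fix $I_0$. We work in the space of vectors supported in $I_0$.

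Apply Lemma 3.1 with $L=t$ and $\nu=1/t$. Since $d\le N$, we obtain subspaces $W_t$, spanned by $k$-sparse vectors, with
$$
\|(I-P_{V_t})P_{W_t}\|_{\rm op}\to0,\qquad\operatorname{dist}(u,W_t)\to0 .
$$
Choose $u^t\in W_t$ tending to $u$, and divide the $i$-th coordinate of all vectors in $W_t$ by $u_i^t$. This preserves sparsity and the first limit. So we may assume that $u\in W_t$.

For large $t$, the map $P_{V_t}$ is injective on $W_t$. Define a linear map $R_t$ by $R_tP_{V_t}w=w$ for $w\in W_t$, and let $R_t$ be the identity on the orthogonal complement of $P_{V_t}W_t$. Then $R_t\to I$, $R_tu=u$, and $W_t\subset R_tV_t$.

Form $Z^t$ from $Y^t$ by applying $R_t$ to the $I_0$-part of each row. Since $Y^t$ is bounded, $Z^t-Y^t\to0$. Since $R_tu=u$, we have $f(Z^t)_{I_0}=R_t\big(f(Y^t)_{I_0}\big)$ for every affine $f$. Hence there are affine functions $f_j$ such that the vectors $f_j(Z^t)_{I_0}$ are $k$-sparse and sum to $u$.

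Each $f_j(Z^t)$ is $2k$-sparse. The function $f_0=1-\sum_jf_j$ vanishes at the columns in $I_0$, so $f_0(Z^t)$ is $k$-sparse. Thus $Z^t$ is $2k$-singular, and $D_{2k}\le\delta$. ∎

## Appendix C: Proof of Theorem 4.1(b)

We use Helly's theorem as in the centerpoint theorem (see Donoho and Gasko, 1992, and Chen and Cherapanamjeri, 2023), but inside a subspace whose dimension is controlled by the budget.

Fix an attack, and write $\sigma(v)=\|X_c^Tv\|$. Diagonalizing $\Delta\Delta^T$ and $S$ simultaneously gives $\mathbb R^m=U\oplus U'$, with $\|\Delta^Tv\|\ge\kappa\sigma(v)/4$ on $U$ and $\|\Delta^Tv\|\le\kappa\sigma(v)/4$ on $U'$. Let $n=\dim U$. Lemma 4.1 gives $n\le16(r+1)/\kappa^2$, and therefore
$$
(n+2)k\le18(r+1)k/\kappa^2\le\kappa^2N/50.\tag{C.1}
$$

Let $0\ne v\in U'$ and $g=(X_c+\Delta)^Tv$. The vector $X_c^Tv$ has mean zero, so its positive part has mean at least $\kappa\sigma(v)/2$. Hence the positive part of $g$ has mean at least $\kappa\sigma(v)/4$. Also $\|g\|\le5\sigma(v)/4$. By the Cauchy–Schwarz inequality, at least $\kappa^2N/25$ entries of $g$ are positive.

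Let $J$ be any index set that omits at most $\kappa^2N/50$ indices. Let $f$ be affine with linear part in $U'$. By the last paragraph, $f(y_i)\ge f(\bar x)$ for at least $\kappa^2N/50$ indices $i\in J$. The same holds for $-f$. Thus
$$
f(\bar x)\le\max_{i\in J}f(y_i),\qquad|f(\bar x)|\le\frac{\sqrt{50}}\kappa\|f(Y)_J\|.\tag{C.2}
$$

Consider the $n$-dimensional affine space $A=\bar x+(U')^\perp$. By the first inequality in (C.2) and the separation theorem, $A$ meets $\operatorname{conv}\{y_i:i\in J\}$. By the second inequality and the Hahn–Banach theorem, $A$ contains a point $\theta$ with $|f(\theta)|\le(\sqrt{50}/\kappa)\|f(Y)_J\|$ for *all* affine $f$.

For $|I|=N-k$, define the convex sets
$$
C_I=A\cap\operatorname{conv}\{\tilde y_i:i\in I\},\qquad
E_I=\Big\{\theta\in A:\ |f(\theta)|\le\tfrac{\sqrt{50}}\kappa\|f(\tilde Y)_I\|\text{ for all affine }f\Big\}.
$$
Given $I_1,\dots,I_{n+1}$, the set $J=I_0\cap I_1\cap\dots\cap I_{n+1}$ is admissible by (C.1). So any $n+1$ of the sets $C_I$ intersect, and so do any $n+1$ of the sets $E_I$. By Helly's theorem in $A$, each family has a common point.

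A common point of the $E_I$ shows that $\omega(\tilde Y)\le8/\kappa$, and (2.1) gives the error bound. A common point of the $C_I$ has depth at least $k+1$, hence so does every Tukey median. Any point of depth at least $k+1$ lies in $\operatorname{conv}\{y_i:i\in I_0\}$, which is bounded uniformly over all attacks. ∎

## Appendix D: Proof of Proposition 4.1

Every sparse vector is nearly orthogonal to $G$. This does not pass directly to their span, because of cancellation. The following lemma bounds the overlap without any assumption on conditioning.

**Lemma D.1.** *Let $W$ be spanned by $k$-sparse vectors $w_1,\dots,w_n$, with $nk\le N$. For every integer $K\ge1$ and every $0<\rho<1$,*
$$
\operatorname{tr}(P_WP_G)\le n\big[\beta(1/K)+\rho+\rho^{1-K}\beta(k/N)\big].
$$

*Proof.* Let the rows of $Z\in\mathbb R^{l\times N}$ be an orthonormal basis of $P_GW$, so that $l\le n$. The columns $z_i$ of $Z$ satisfy
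$$
\frac1N\sum_iz_iz_i^T=I_l,\qquad
\frac1N\sum_{i\in A}(q^Tz_i)^2\le\beta(|A|/N)\,|q|^2\quad(q\in\mathbb R^l).\tag{D.1}
$$

Project each row of $Z$ onto $W$. The result is $\hat Z=\sum_jb_jw_j^T$ for some $b_j\in\mathbb R^l$. Its columns satisfy
$$
\operatorname{tr}(P_WP_G)=\frac1N\sum_i|\hat z_i|^2=\frac1N\sum_iz_i^T\hat z_i .
$$
For $R\subset\{1,\dots,n\}$, let $Q_R$ be the projection onto $\operatorname{span}\{b_j:j\in R\}$. Let $J_i=\{j:w_j(i)\ne0\}$. Then $Q_{J_i}\hat z_i=\hat z_i$, so the Cauchy–Schwarz inequality gives
$$
\operatorname{tr}(P_WP_G)\le\frac1N\sum_i|Q_{J_i}z_i|^2.\tag{D.2}
$$
At most $N/K$ indices have $|J_i|>K$. By (D.1), they contribute at most $n\beta(1/K)$ to (D.2).

For the other indices, let $R$ contain each $j$ independently with probability $\rho$. Write
$$
Q_{R\cup\{j\}}=Q_R+q_j(R)q_j(R)^T,
$$
where $q_j(R)$ is a unit vector or zero. If $J_i=\{j_1,\dots,j_s\}$ with $s\le K$, then
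$$
|Q_{J_i}z_i|^2\le|Q_{R\cup J_i}z_i|^2
=|Q_Rz_i|^2+\sum_{a=1}^s\big(q_{j_a}(R\cup\{j_1,\dots,j_{a-1}\})^Tz_i\big)^2 .
$$
For a fixed set $F$, the law of $R\cup F$ is the law of $R$ conditioned on $R\supset F$. It is therefore at most $\rho^{-|F|}$ times the law of $R$. Taking expectations gives
$$
|Q_{J_i}z_i|^2\le\mathbb E|Q_Rz_i|^2+\rho^{1-K}\sum_{j\in J_i}\mathbb E\big(q_j(R)^Tz_i\big)^2 .
$$

Now sum over these $i$ and divide by $N$. By (D.1), the first term contributes at most $\mathbb E\operatorname{rank}Q_R\le\rho n$. In the second term, each $j$ occurs for at most $k$ indices $i$, and $q_j(R)$ does not depend on $i$. By (D.1) again, it contributes at most $\rho^{1-K}n\beta(k/N)$. ∎

*Proof of Proposition 4.1.* Put $\varepsilon=k/N$. By (U), we can choose $K$ and $\rho$, and then $\varepsilon_0$, so that for all large $N$,
$$
\beta(1/K)+\rho+\rho^{1-K}\beta(\varepsilon_0)\le\eta^2,\qquad
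\frac{\beta(\varepsilon_0)}{1-\varepsilon_0}\le\eta,\qquad
\varepsilon_0+2\sqrt{\varepsilon_0}\le\eta-\eta^2.\tag{D.3}
$$

**Step 1: many sparse vectors lie close to $V$.** Apply Lemma 3.1 with $L=2/\eta^2$ and $\nu=\eta^2/\varepsilon$. All vectors in $W$ vanish outside a common set of at most $k\dim W$ indices. Hence
$$
\operatorname{dist}(u,W)^2\ge1-\varepsilon-\varepsilon\dim W .
$$
If $d\le1/\varepsilon$, the lemma gives $\mathbb E\operatorname{dist}(u,W)^2\le(1+1/\eta)^2\eta^4/4\le\eta^2$. So in every case $d\ge(1-\varepsilon-\eta^2)/\varepsilon$.

By Chebyshev's inequality, $\dim W\ge d-2\sqrt d$ with probability at least $3/4$. By Markov's inequality, $\operatorname{tr}(P_W(I-P_V))\le2\nu$ with probability at least $1/2$. Fix a realization with both properties. By (D.3), it has $\dim W\ge(1-\eta)/\varepsilon$.

Replace $W$ by the span of $n=\lceil(1-\eta)/\varepsilon\rceil$ independent $k$-sparse vectors in it. This does not increase the trace, and $nk\le N$. Lemma D.1 and (D.3) then give
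$$
\operatorname{tr}\big(P_W(I-P_V+P_G)\big)\le3\eta^2/\varepsilon.\tag{D.4}
$$

**Step 2: a large subspace of $V$ is nearly orthogonal to $G$.** By (D.4), the compression of $I-P_V+P_G$ to $W$ has at most $3\eta/\varepsilon$ eigenvalues above $\eta$. So there is a subspace $W_1\subset W\cap u^\perp$, of dimension at least $(1-4\eta)/\varepsilon-1\ge(1-5\eta)/\varepsilon$, on which
$$
\|(I-P_V)w\|^2+\|P_Gw\|^2\le\eta\|w\|^2 .
$$
For $w\in W_1$, the vector $h=P_Vw$ satisfies $\|h\|^2\ge(1-\eta)\|w\|^2$ and $\|P_Gh\|^2\le2\eta\|w\|^2$. It is orthogonal to $u$, because $u\in V$. Thus $V_1=P_VW_1$ has the same dimension as $W_1$, is orthogonal to $u$, and satisfies
$$
\|P_GP_{V_1}\|_{\rm op}^2=\|P_{V_1}P_G\|^2_{\rm op}\le3\eta.\tag{D.5}
$$

**Step 3: construction of $U$ and $\Pi$.** Put
$$
U=\{v\in\mathbb R^m:\ (Y^Tv)_{I_0}\in V_1\oplus\mathbb Ru\}.
$$
The map $v\mapsto(Y^Tv)_{I_0}$ is onto $V$ modulo $u$. So $\dim U\ge\dim V_1$, which is (4.1).

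Let $O$ be the complement of $I_0$. Let $\Pi$ be the projection onto the orthogonal sum of $V_1$, $\mathbb Ru$ and the vectors supported in $O$. Its range contains $\mathbf 1$, and contains $Y^Tv$ for every $v\in U$. This gives (4.2).

Finally, let $g\in G$. Since $g$ has mean zero, $\langle g,u\rangle^2=\langle g,\mathbf 1_O\rangle^2\le\varepsilon\|g_O\|^2$. By (D.5) and (D.3),
$$
\|\Pi g\|^2=\|P_{V_1}g\|^2+\frac{\langle g,u\rangle^2}{1-\varepsilon}+\|g_O\|^2
\le\Big(3\eta+\frac{\beta(\varepsilon)}{1-\varepsilon}\Big)\|g\|^2\le4\eta\|g\|^2 .
$$
This is (4.3). ∎

## Appendix E: Proof of Theorem 4.3

We use two standard facts about an $a\times b$ matrix $\Gamma$ with independent standard normal entries.

- **(G1)** If $b/a\to\infty$ and $1\le s\le2$ is fixed, then $\sup_{|v|=1}\big|\,\|\Gamma^Tv\|_s-\gamma_s\big|\to0$ in probability. This is the Gaussian form of the Dvoretzky–Milman theorem (Milman and Schechtman, 1986).
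- **(G2)** The largest singular value of $\Gamma$ exceeds $\sqrt a+\sqrt b+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001).

Since $\mathbb E|\bar x-\mu|^2=m/N\to0$, (G1) gives, uniformly in $v$ and in probability,
$$
\|X_c^Tv\|=(1+o(1))|v|,\qquad\|X_c^Tv\|_{p'}=(\gamma_{p'}+o(1))|v|.\tag{E.1}
$$
Apply (G2) with $x=2\sqrt{tN\log(e/t)}$ to all sets of $\lfloor tN\rfloor$ columns of $X-\mu\mathbf 1^T$. A union bound gives $\beta(t)\le9t\log(e/t)+o(1)$ in probability, for each fixed $t$.

Every subsequence has a further subsequence along which these statements hold almost surely, for all rational $t$. We may therefore use (E.1) and (U) as deterministic assumptions. Write $\gamma=\gamma_{p'}$.

**(a)** Put $n=\lfloor(1-\tau/4)r_p\rfloor$, so that $n\to\infty$ and $n/m\to0$. By (G1) with $(a,b)=(n,m)$, there is a deterministic $n$-dimensional subspace $U\subset\mathbb R^m$ on which $\|w\|_{p'}\ge(\gamma-o(1))\|w\|_2$. Let $P=P_U$ and $z_i=x_i-\mu$. For $w\in U$,
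$$
\frac{|w^Tz_i|}m\le\frac{|Pz_i|}{(\gamma-o(1))\sqrt m}\,\|w\|_{p'} .
$$
By the Hahn–Banach theorem, there is $d_i\in\mathbb R^m$ with
$$
Pd_i=Pz_i,\qquad\|d_i\|_p\le\frac{|Pz_i|}{(\gamma-o(1))\sqrt m}.
$$

Subtract $d_i$ from $x_i$ whenever $|Pz_i|^2\le(1+\tau/8)n$, and leave the other columns unchanged. For large $N$ this perturbation has norm less than $\delta$, because $(1+\tau/8)(1-\tau/4)<1$. The modified columns lie in $\mu+U^\perp$.

Each column is left unchanged with probability at most $e^{-c(\tau)n}$, by the chi-square tail bound. By Markov's inequality, the number $k_0$ of such columns is $o(N/n)$ in probability. Since $N/n\to\infty$, we have $k_0+\lceil N/(n+1)\rceil\le(1+\tau)N/r_p$ with probability tending to one. Now apply Proposition 3.1.

**(b)** Fix a small $\eta$, and suppose that an attack with $1\le k\le(1-\tau)N/r_p$ has $\omega(\tilde Y)>2/\eta^2$. Take $U$ and $\Pi$ from Proposition 4.1. Put $n=\dim U$, $P=P_U$ and
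$$
M=PX_c(I-\Pi).
$$
Let $e_1,\dots,e_m$ be the standard basis. The $a$-th row of $M$ is $(I-\Pi)X_c^TPe_a$, and $\sum_a|Pe_a|^2=n$.

By (4.2), (4.3) and (E.1),
$$
-\frac{\operatorname{tr}(M\Delta^T)}{mN}=\|M\|_2^2\ge(1-4\eta-o(1))\frac nm .
$$
Since $p'\le2$, (4.3) and (E.1) also show that the $a$-th row of $M$ has $p'$-norm at most $(\gamma+2\sqrt\eta+o(1))|Pe_a|$. Jensen's inequality then gives
$$
\|M\|_{p'}\le(\gamma+2\sqrt\eta+o(1))\sqrt{n/m}.
$$
By Hölder's inequality, $\|M\|_2^2\le\|M\|_{p'}\,\delta$. Combining these bounds with (4.1), we obtain
$$
\frac{1-5\eta}{1-\tau}\,\gamma^2m\delta^2\le n\le(1+o(1))\Big(\frac{\gamma+2\sqrt\eta}{1-4\eta}\Big)^2m\delta^2 .
$$
Since $\gamma\ge\sqrt{2/\pi}$, this is impossible once $\eta$ is small enough in terms of $\tau$.

Hence $\omega(\tilde Y)\le2/\eta^2$ for every attack, and this also holds when $k=0$. The error bound follows from (2.1), because $\|\Delta\|_2\le\|\Delta\|_p$, $\lambda_m\to1$ and $\sqrt m\,\delta\to\infty$. ∎
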